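# On the Minimum Principle and Corner Conditions for Controlled Diffusions

Claude

*Autonomous unpublished manuscript*

**Abstract** We study optimal control of a stochastic differential equation on a fixed time interval, with the control in both the drift and the diffusion. The data are nonrandom and smooth in time and state, the control set is compact, and the filtration is Brownian. Peng's maximum principle need not locate the jumps of a control that switches the diffusion coefficient. Without convexity or ellipticity, we prove a strictly stronger principle. An optimal control minimizes the Bellman Hamiltonian, with the Hessian of the value function replaced by an explicit function of the adjoint processes, and the minimum equals minus a continuous process adjoint to time. This gives a stochastic Weierstrass–Erdmann condition. It also shows that the pointwise condition of the viscosity verification theorem is necessary. If the noise and the control enter the dynamics through a single state coordinate and the noise does not vanish, the new principle is necessary and sufficient for global optimality.

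**Keywords** Broken extremal · Stochastic maximum principle · Weierstrass–Erdmann conditions · Bellman equation · Verification theorem

**Mathematics Subject Classification** 49K45 · 93E20 · 49L25

## 1 Introduction

At a jump of an optimal control of an ordinary differential equation, the adjoint variable and the Hamiltonian remain continuous. These Weierstrass–Erdmann conditions determine where the jump occurs. They underlie the theory of broken extremals [1–3], which seeks optimality conditions that account for discontinuities of the control and leave no gap between necessity and sufficiency. Osmolovskii [1] derived necessary conditions for broken extremals from one device: time is made a state variable, with its own adjoint variable $\psi_0$, and $H+\psi_0=0$. We ask what corresponds to these conditions when the system is a stochastic differential equation and the control switches its diffusion coefficient.

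For convex control sets, necessary conditions in such problems go back to Bismut [4] and Bensoussan [5]. The general maximum principle is due to Peng [6], who introduced a second, matrix-valued adjoint process $P$. Later second-order conditions, such as [7, 8], concern directions in which a first-order condition degenerates. Peng's principle differs from the deterministic one in two respects. The function it minimizes is not the Hamiltonian of the Bellman equation, and it has no counterpart of $H+\psi_0=0$. Information is lost as a result. In Sect. 2, a whole interval of switching curves satisfies Peng's principle, although only one of them is optimal.

The same defect appears in dynamic programming. A deterministic process is optimal iff, along it, some supergradient of the value function $V$ satisfies the Bellman equation with the given control [9]. In the stochastic case, the corresponding condition on second-order superjets is sufficient. This is the verification theorem of Zhou, Yong and Li [10], with proofs under additional hypotheses in [11, 12]. Zhou constructed a superjet from Peng's adjoint processes ([13], [14, Chap. 5]), but it generally gives a strict inequality in the Bellman equation. To our knowledge, necessity has been established only when this defect vanishes or $V$ is smooth.

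The aim of this paper is to close both gaps for problems with nonrandom smooth data, a compact control set and a Brownian filtration. We introduce the process $\psi_0$ adjoint to time, with an explicit terminal value, and an explicit matrix $\Gamma\le P$. We prove that every optimal control minimizes the Bellman Hamiltonian evaluated at $\Gamma$, and that the minimum is $-\psi_0$ (Theorem 3.1). The superjet condition is then necessary as well as sufficient (Theorem 3.2). The diffusion may degenerate, and $V$ may be nondifferentiable along the optimal trajectory.

We also prove a converse. Suppose that the noise and the control enter the dynamics through the same $k$ coordinates, and that the noise is nondegenerate in them. If $k=1$, the new principle characterizes global optimality, with no convexity assumption (Theorem 4.2). If $k\ge2$, it is sufficient under an additional regularity assumption on $\Gamma$ (Theorem 4.1).

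Several ingredients have predecessors. The treatment of time follows [1], and the spatial part of Lemma 3.1 is Zhou's estimate [13]. Changes of time were used in [15] to prove regularity of $V$. They were also used by Backhoff-Veraguas and Beiglböck [16], who obtained a martingale condition of the type of Corollary 3.1 in one-dimensional martingale transport. Drawing symmetry and sign conditions from double stochastic integrals is a known technique [17, 18]. Theorem 4.1 is related to the uniqueness theorem for second-order backward equations in [18], where the forward diffusion is given in advance and $\Gamma$ satisfies a different continuity requirement.

Section 2 presents the results for the simplest problem and gives the example. Section 3 contains the necessary conditions for the general problem. Section 4 treats sufficiency and compares the results with the known conditions.

## 2 The Simplest Problem with Controlled Diffusion

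Let $W$ be a scalar Brownian motion, and let $U\subset\,]0,\infty[$ be compact. With $F$ and $\Phi$ as in Sect. 3.1, consider the problem

$$\min\ \mathcal J(u):=\mathbb E\Big[\Phi(x(T))+\int_0^TF(t,x,u)\,dt\Big],\qquad dx=u\,dW,\quad x(0)=x_0,\quad u(t)\in U. \tag{1}$$

Write $\mathbb E^t$ for conditional expectation given the past of $W$ up to time $t$. For an admissible process set

$$\psi(t)=\mathbb E^t\Big[\Phi_x+\int_t^TF_x\,ds\Big],\qquad P(t)=\mathbb E^t\Big[\Phi_{xx}+\int_t^TF_{xx}\,ds\Big],$$

and define $q$ by $d\psi=-F_x\,dt+q\,dW$. Peng's principle states that

$$F(t,x,v)-F(t,x,u)+q(v-u)+\tfrac12P(v-u)^2\ge0\qquad\text{for all } v\in U. \tag{2}$$

The last term does not change sign when $u$ and $v$ are interchanged. For this reason, writing (2) on the two sides of a break need not produce an equality. We add the process

$$\psi_0(t):=\mathbb E^t\Big[\int_t^TF_t\,ds-\min_{v\in U}\big(F(T,x(T),v)+\tfrac12v^2\Phi_{xx}(x(T))\big)\Big].$$

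**Theorem 2.1** *A control is optimal in problem (1) iff the following conditions hold:*

(i) *$\Phi(x(T))+\int_0^TF\,dt=\mathcal J(u)+\int_0^T\psi\,dx$ a.s.;*

(ii) *$F+\frac12qu+\psi_0=0$ for a.a. $(t,\omega)$;*

(iii) *$u(t)$ minimizes $(\psi_0(t)+F(t,x(t),v))/v^2$ over $v\in U$ for a.a. $(t,\omega)$.*

This is the scalar case of Theorem 4.2(a), with $\Gamma=q/u$. Since $\psi_0$ is continuous, (ii) is the missing corner condition. Together, (ii) and (iii) imply that $u(t)$ minimizes $F+\frac12\Gamma v^2$.

**Example.** Let $U=\{1,2\}$, $F=0$ and $\Phi=x^3/6$. Put $\tau=T-t$ and $z=x/\sqrt\tau$. For $c\in\mathbb R$, let $u^c$ be the feedback equal to $1$ for $z>c$ and to $2$ for $z\le c$. The closed-loop equation has a unique strong solution, by [19] applied to $x-c\sqrt{T-t}$. By Lemma 4.1 below, $z$ belongs to any given open interval on a set of positive $dt\otimes d\mathbb P$ measure.

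Let $e(z)=\mathbb E(\nu-z)_+^2$, where $\nu$ is standard normal. Then $e,e''>0$, $\ e',e'''<0$, and $e''+ze'=2e$. Set

$$\mu(z)=1+Ae(z)\quad(z\ge c),\qquad \mu(z)=4-Be(-z/2)\quad(z\le c),$$

where $Ae(c)+Be(-c/2)=3$ and $2Ae'(c)=Be'(-c/2)$. The numbers $A,B$ are positive and continuous in $c$. The function $\mu$ is $C^1$, and for $z\ne c$

$$\mu-\tfrac12z\mu'=(u^c)^2\gamma',\qquad\text{where }\gamma(z):=z+\tfrac12\mu'(z). \tag{3}$$

Hence $\Psi=\frac12(x^2+\tau\mu(z))$ solves $\Psi_t+\frac12(u^c)^2\Psi_{xx}=0$ with $\Psi(T,x)=x^2/2$. The Itô–Krylov formula gives

$$\psi=\Psi(t,x(t)),\qquad \Gamma=q/u=\sqrt\tau\,\gamma(z),\qquad P=x=\sqrt\tau\,z.$$

For $z>c$ we have $\gamma'>1$. By (3), $\gamma'(c-)=\gamma'(c+)/4$. Since $\gamma''<0$ for $z<c$, it follows that $\gamma'>1/4$ there. Inequality (2) requires $\gamma\ge-z/2$ for $z>c$ and $\gamma\le z/4$ for $z<c$. With $j(c):=\gamma(c)$, Peng's principle is therefore equivalent to

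$$-c/2\le j(c)\le c/4. \tag{4}$$

Theorem 2.1 requires $\gamma\ge0$ for $z>c$ and $\gamma\le0$ for $z<c$, that is, $j(c)=0$.

We have $j(0)<0$. Also $|\mu'(c)|\le\frac32|e'(-c/2)|/e(-c/2)\to0$ as $c\to+\infty$. Thus $j$ has a zero $c_*>0$. At any zero of $j$, the form $\Psi\,dx-\frac12(u^c)^2\Psi_x\,dt$ is closed. Its primitive with terminal value $\Phi$ is a classical solution of the Bellman equation, and so equals the value function (cf. [20]). Consequently $u^{c_*}$ is optimal and the zero is unique.

All $c$ near $c_*$ satisfy (4), and only $c=c_*$ is optimal. Numerically, (4) allows $c$ between about $0.53$ and $1.03$, while $c_*\approx0.78$.

## 3 Necessary Condition for a Minimum in the General Problem

### 3.1 General Problem on a Fixed Time Interval

Let $W$ be a $d$-dimensional Brownian motion on the canonical space, with its augmented filtration $(\mathcal F_t)_{t\ge0}$. Let $U$ be a compact metric space. A *control* is a progressively measurable process with values in $U$. We consider the problem

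$$\min\ \mathcal J(u):=\mathbb E\Big[\Phi(x(T))+\int_0^TF(t,x(t),u(t))\,dt\Big], \tag{5}$$

$$dx=f(t,x,u)\,dt+\sigma(t,x,u)\,dW,\qquad x(0)=x_0\in\mathbb R^n. \tag{6}$$

A control together with its trajectory is an *admissible process*. It is *optimal* if it gives the global minimum in (5).

The following assumptions hold throughout. The functions $f,\sigma,F,\Phi$ are nonrandom. If $\varphi$ is any of them, then $\varphi,\varphi_t,\varphi_x,\varphi_{xx}$ exist, are jointly continuous, and are bounded by $C(1+|x|)^m$. The derivatives $f_x$ and $\sigma_x$ are bounded. We extend the data to $t\in[0,2T]$ by $\varphi(T+s)=2\varphi(T)-\varphi(T-s)$.

The constants $C$ and $m$ may change from line to line. For matrices, $\langle A,B\rangle=\operatorname{tr}(A^*B)$, and $A^+$ is the Moore–Penrose inverse. The columns of $\sigma$ are denoted by $\sigma^j$. Omitted arguments are taken along the process under consideration.

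Define the *Pontryagin function* and the *Bellman Hamiltonian* by

$$H(t,x,u,\psi,q):=F+\langle\psi,f\rangle+\langle q,\sigma\rangle,\qquad G(t,x,u,\psi,\Gamma):=F+\langle\psi,f\rangle+\tfrac12\langle\Gamma\sigma,\sigma\rangle.$$

The remaining cost of an admissible process is

$$Y(t):=\mathbb E^t\Big[\Phi(x(T))+\int_t^TF\,ds\Big].$$

Let $V(s,y)$ be the infimum of the cost on $[s,T]$ with $x(s)=y$, taken over all filtered probability spaces with a Brownian motion and all controls on them. A triple $(\pi,p,X)$, with $X$ symmetric, is a *superjet* of $V$ at $(t,x)$ if

$$V(t+\theta,x+\eta)\le V(t,x)+\pi\theta+\langle p,\eta\rangle+\tfrac12\langle X\eta,\eta\rangle+o(|\theta|+|\eta|^2).$$

Here $\theta$ may have either sign. The set of superjets is denoted by $D^+V(t,x)$.

We use three standard facts of dynamic programming; see [21, Chap. 3], [22, Chaps. IV, V], [23, Chap. 4] and [24, Sect. 8].

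**(V1)** $V$ is continuous and has polynomial growth, and the infimum defining it is the same on every such space. Along an optimal process, a.s. $Y(t)=V(t,x(t))$ for all $t$.

**(V2)** If $0<t<T$ and $(\pi,p,X)\in D^+V(t,x)$, then $\pi+G(t,x,v,p,X)\ge0$ for all $v\in U$.

**(V3)** Let $\overline V$ be upper semicontinuous and of polynomial growth on $[0,T]\times\mathbb R^n$, with $\overline V(T,\cdot)\le\Phi$. Suppose that $\varphi_t+\min_vG(t,x,v,\varphi_x,\varphi_{xx})\ge0$ whenever $\varphi\in C^\infty$ and $\overline V-\varphi$ has a local maximum at $(t,x)$, $0<t<T$. Then $\overline V\le V$ for $t>0$.

### 3.2 The Minimum Principle

With an admissible process we associate three linear backward equations:

$$d\psi=-H_x\,dt+q\,dW,\qquad\psi(T)=\Phi_x(x(T)), \tag{7}$$

$$\begin{aligned}dP={}&-\Big\{H_{xx}+f_x^*P+Pf_x+\sum_j\big((\sigma^j_x)^*P\sigma^j_x+(\sigma^j_x)^*Q^j+Q^j\sigma^j_x\big)\Big\}dt\\&+\sum_jQ^jdW^j,\qquad P(T)=\Phi_{xx}(x(T)),\end{aligned} \tag{8}$$

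$$d\psi_0=-H_t\,dt+q_0\,dW,\qquad\psi_0(T)=-g(x(T)), \tag{9}$$

where

$$g(x):=\min_{v\in U}G(T,x,v,\Phi_x(x),\Phi_{xx}(x)). \tag{10}$$

Equations (7) and (8) are those of [6], and (9) is the equation adjoint to time. Each has a unique square integrable adapted solution. The usual estimates for forward and linear backward equations give, for every $p\ge2$,

$$\mathbb E^t\Big[\sup_{[t,T]}\big(|x|+|\psi|+|P|+|\psi_0|\big)^p+\Big(\int_t^T(|q|^2+|Q|^2)\,ds\Big)^{p/2}\Big]\le C(1+|x(t)|)^m, \tag{11}$$

with constants independent of the process. Set

$$M:=P\sigma-q,\qquad S:=\sigma^*M,\qquad\Gamma:=P-MS^+M^*. \tag{12}$$

These objects are computed from the given process alone.

**Theorem 3.1** *Every optimal process satisfies the following Condition $\mathcal M$:*

(a) *$dY=-F\,dt+\langle\psi,\sigma\,dW\rangle$;*

*and, for a.a. $(t,\omega)$,*

(b) *the matrix $S$ is symmetric and positive semidefinite, so that $\Gamma\le P$;*

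(c) *$\sigma(t,x(t),v)^*(q-\Gamma\sigma)=0$ for all $v\in U$;*

(d) $\displaystyle\min_{v\in U}G(t,x(t),v,\psi(t),\Gamma(t))=G(t,x(t),u(t),\psi(t),\Gamma(t))=-\psi_0(t)$.

Taking $v=u(t)$ in (c) and using (d), we obtain the corner condition.

**Corollary 3.1** *Along an optimal process,*

$$F+\langle\psi,f\rangle+\tfrac12\langle q,\sigma\rangle+\psi_0=0\qquad\text{for a.a. }(t,\omega). \tag{13}$$

*Thus $F+\langle\psi,f\rangle+\frac12\langle q,\sigma\rangle$ agrees a.e. with a continuous semimartingale, whatever the discontinuities of the control. For time-independent data this semimartingale is a martingale.*

**Theorem 3.2** *An admissible process is optimal iff, for a.a. $(t,\omega)$, there is a triple $(\pi,p,X)\in D^+V(t,x(t))$ such that*

$$\pi+G(t,x(t),u(t),p,X)=0. \tag{14}$$

*For an optimal process one can take $(\pi,p,X)=(\psi_0(t),\psi(t),\Gamma(t))$.*

Three remarks precede the proofs.

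1. The verification theorems [10, 11] also require the triple to be square integrable. In Theorem 3.2, integrability of $X$ is neither assumed nor asserted.

2. Condition (c) cannot be replaced by $q=\Gamma\sigma$. Let $n=d=1$, $\sigma=F=0$, $f=\chi(t)u$, $U=\{-1,1\}$, $\Phi=-x^2$ and $x_0=0$. Here $\chi\ge0$ is smooth, vanishes on $[0,T/2]$, and is not identically zero. A control equal to $\operatorname{sgn}W(T/2)$ after time $T/2$ is optimal, and $q\ne0$ before that time. In this example $V$ is nondifferentiable along the first half of the optimal trajectory.

3. Finitely many equality and inequality constraints on expectations of functions of $x(T)$, of the same class as $\Phi$, can be added if optimality is understood among all filtered spaces. An initial coin toss then makes the set of attainable cost and constraint values convex. By separation, an optimal process minimizes a Lagrange function of the form (5), and Theorem 3.1 applies to it (cf. [25]).

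### 3.3 Proofs of Theorems 3.1 and 3.2

A shift of time and state gives a paraboloid lying above $V$, up to a small error, at each point of the trajectory. The noise moves the point of contact. The lower envelope of the nearby paraboloids turns out to be a sharper paraboloid, with Hessian $\Gamma$.

A *modulus* is a nonrandom function $\rho(R,r)\ge0$, nondecreasing in each variable, such that $\rho(R,0+)=0$ and $\rho(R,r)\le C(1+R)^m$.

**Lemma 3.1** *There is a modulus $\rho$, depending only on the data, with the following property. For any admissible process, a.s. for all $t,s\in[0,T]$ and $y\in\mathbb R^n$,*

$$V(s,y)\le Y(t)+\psi_0(t)\theta+\langle\psi(t),\eta\rangle+\tfrac12\langle P(t)\eta,\eta\rangle+\rho(R,r)r^2, \tag{15}$$

*where $\theta=s-t$, $\eta=y-x(t)$, $r^2=|\theta|+|\eta|^2$ and $R=|x(t)|+|y|$. The same holds, for $t\ge t_0$, for processes starting at any time $t_0$ from any point.*

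*Proof* First fix $t,s,y$. For a random variable or process $\xi$, write $\xi=O(r^i)$ if, for each $p$,

$$(\mathbb E^t\sup|\xi|^p)^{1/p}\le C(1+R)^mr^i.$$

Write $\xi=o(r^i)$ if this holds with a modulus in place of $C(1+R)^m$.

A continuous function of $(t,x,u)$ with polynomial growth changes by $o(1)$ when arguments $(t,x)=O(1)$ change by $O(r)$. To see this, use uniform continuity on the event where the arguments are at most $L$ and their change is at most $Lr$. Use the Chebyshev and Hölder inequalities on the complement, and take $L$ large.

Extend $u$ beyond $T$ by the value $\hat u(x(T))$, where $\hat u$ is a Borel minimizer in (10). On $[t,\max(T,T-\theta)]$, solve

$$dz(\tau)=f(\tau+\theta,z,u)\,d\tau+\sigma(\tau+\theta,z,u)\,dW(\tau),\qquad z(t)=y,$$

and put

$$I(T'):=\mathbb E^t\Big[\Phi(z(T'))+\int_t^{T'}F(\tau+\theta,z,u)\,d\tau\Big].$$

In the time variable $\tau+\theta$, the pair $(z,u)$ is admissible for the initial data $(s,y)$. This remains true after conditioning on any event of $\mathcal F_t$ of positive probability. Hence

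$$V(s,y)\le I(T-\theta). \tag{16}$$

Standard estimates give $z=O(1)$, and $\delta:=z-x=O(r)$ on $[t,T]$. They also give $z(\tau)-x(T)=O(r)$ for $\tau$ between $T$ and $T-\theta$.

By Itô's formula,

$$I(T-\theta)-I(T)=\mathbb E^t\int_T^{T-\theta}G(\tau+\theta,z,u,\Phi_x(z),\Phi_{xx}(z))\,d\tau.$$

Replacing $(\tau+\theta,z(\tau))$ by $(T,x(T))$ changes the right-hand side by $o(r^2)$. The integrand is then at least $g(x(T))$, with equality for $\tau>T$. For either sign of $\theta$ we obtain

$$I(T-\theta)\le I(T)-\theta\,\mathbb E^tg(x(T))+o(r^2). \tag{17}$$

For $\varphi=f,\sigma,F$, Taylor's formula gives

$$\varphi(\tau+\theta,z,u)-\varphi(\tau,x,u)=\varphi_t\theta+\varphi_x\delta+\tfrac12\varphi_{xx}(\delta,\delta)+o(r^2),$$

and similarly for $\Phi$. Apply Itô's formula to $\langle\psi,\delta\rangle$ and use (7) and (11). The terms linear in $\delta$ cancel, and

$$\begin{aligned}I(T)-Y(t)={}&\langle\psi(t),\eta\rangle+\theta\,\mathbb E^t\int_t^TH_t\,d\tau\\&+\tfrac12\mathbb E^t\Big[\langle\Phi_{xx}\delta(T),\delta(T)\rangle+\int_t^T\langle H_{xx}\delta,\delta\rangle\,d\tau\Big]+o(r^2).\end{aligned} \tag{18}$$

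The drift and diffusion coefficients of $\delta$ are $f_x\delta+O(r^2)$ and $\sigma_x^j\delta+O(r^2)$. By (8), (11) and Itô's formula for $\langle P\delta,\delta\rangle$, the last expectation in (18) equals $\langle P(t)\eta,\eta\rangle+O(r^3)$. Since

$$\psi_0(t)=\mathbb E^t\Big[\int_t^TH_t\,d\tau-g(x(T))\Big],$$

relations (16)–(18) give (15) a.s. for the fixed $t,s,y$. Apply this on a countable dense set. Continuity extends the inequality to all $t,s,y$, with the modulus $\rho(R+1,2r)$. □

*Localization in time.* Write $dY=-F\,dt+\langle Z,dW\rangle$, and let $\beta=(F,f,\sigma,H_x,q,Z)$. By the theorems of Lebesgue and Fubini, for a.a. $t\in\,]0,T[$,

$$\frac1h\int_t^{t+h}|\beta(\tau)-\beta(t)|^2d\tau\to0\quad\text{a.s. as } h\downarrow0. \tag{19}$$

Fix such a $t$, and work under the regular conditional probability given $\mathcal F_t$. For a.a. conditioning paths, the values of our processes at $t$ are constants and $W(t+\cdot)-W(t)$ is a Brownian motion. Moreover, the equations on $[t,T]$ and the relations (15), (19) remain valid (cf. [26]).

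Until the end of the proof of Theorem 3.1, a process written without an argument is evaluated at $t$. The symbols $o_P,O_P$ refer to the conditional probability.

The process $B^h(s)=h^{-1/2}(W(t+hs)-W(t))$ is a Brownian motion. By (19), uniformly in $s\in[0,1]$,

$$\begin{aligned}x(t+hs)-x&=\sqrt h\,\sigma B^h(s)+o_P(\sqrt h),\\ \psi(t+hs)-\psi&=\sqrt h\,qB^h(s)+o_P(\sqrt h),\\ Y(t+hs)-Y&=\sqrt h\,\langle Z,B^h(s)\rangle+o_P(\sqrt h).\end{aligned} \tag{20}$$

Indeed, the drifts contribute $O_P(h)$, and the martingale errors have quadratic variation $o_P(h)$.

*Proof of* (a). Let the process be optimal. By (V1) and (15) with $(s,y)=(t+h,x(t+h))$,

$$Y(t+h)-Y\le\langle\psi,x(t+h)-x\rangle+O_P(h).$$

Hence $\langle Z-\sigma^*\psi,B^h(1)\rangle\le o_P(1)$. Since $B^h(1)$ is standard normal, $Z=\sigma^*\psi$. This holds for a.a. $(t,\omega)$, which proves (a).

*The envelope of the paraboloids.* Let $K$ be the antisymmetric part of $\sigma^*q$, and let $c$ be the left-hand side of (13). For a Brownian motion $B$ and $\eta\in\mathbb R^n$, set

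$$\Xi(\eta,B):=\tfrac12\langle P\eta,\eta\rangle-\langle MB(1),\eta\rangle+\tfrac12\langle SB(1),B(1)\rangle+\int_0^1\langle KB,dB\rangle-c.$$

**Lemma 3.2** *Let the process be optimal. If $0<h_i\to0$, $\theta_i=O(h_i)$ and $\eta_i/\sqrt{h_i}\to\eta$, then*

$$\limsup_{i\to\infty}\frac{V(t+\theta_i,x+\eta_i)-V(t,x)-\psi_0\theta_i-\langle\psi,\eta_i\rangle}{h_i}\le\operatorname{ess\,inf}\Xi(\eta,B). \tag{21}$$

*Proof* Write $h=h_i$, $w=B^h(1)$ and $\Delta x=x(t+h)-x$. Apply (15) at the later time $t+h$, with $(s,y)=(t+\theta_i,x+\eta_i)$. Here $r^2=O_P(h)$. By (20) and the continuity of $\psi_0$ and $P$,

$$\begin{aligned}V(t+\theta_i,x+\eta_i)\le{}&Y(t+h)+\psi_0(\theta_i-h)+\langle\psi,\eta_i-\Delta x\rangle\\&+h\langle qw,\eta-\sigma w\rangle+\tfrac h2\langle P(\eta-\sigma w),\eta-\sigma w\rangle+o_P(h).\end{aligned}$$

By (a) and (6),

$$Y(t+h)-Y-\langle\psi,\Delta x\rangle=-\int_t^{t+h}\big(F(\tau)+\langle\psi,f(\tau)\rangle\big)d\tau+\int_t^{t+h}\langle\psi(\tau)-\psi,\sigma(\tau)\,dW\rangle.$$

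The first integral is $h(F+\langle\psi,f\rangle)+o_P(h)$. By (19) and (20), the stochastic integral differs from $h\int_0^1\langle qB^h,\sigma\,dB^h\rangle$ by one whose quadratic variation is $o_P(h^2)$. Itô's formula gives

$$\int_0^1\langle qB^h,\sigma\,dB^h\rangle=\tfrac12\langle qw,\sigma w\rangle-\tfrac12\langle q,\sigma\rangle+\int_0^1\langle KB^h,dB^h\rangle.$$

Combine these relations and use $Y=V(t,x)$. The quotient in (21) is then at most $\Xi(\eta,B^h)+o_P(1)$. The quotient is nonrandom, and the law of $\Xi(\eta,B^h)$ does not depend on $h$. This proves (21). □

*Proof of* (b). Taking $\theta_i=0$ and $\eta_i=0$ gives $\Xi(0,B)\ge0$ a.s. Suppose that $K\neq0$. Then there is a smooth loop $\gamma$ with $\gamma(0)=\gamma(1)=0$ and $\int_0^1\langle K\gamma,\dot\gamma\rangle ds<0$. By the Cameron–Martin theorem, a.s. $\Xi(0,B+l\gamma)\ge0$ for all integers $l$. But this expression is a quadratic polynomial in $l$ with negative leading coefficient. Hence $K=0$, and $S$ is symmetric.

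Since $B(1)$ has full support, $\frac12\langle Sw,w\rangle\ge c$ for all $w\in\mathbb R^d$. Therefore

$$S\ge0,\qquad c\le0. \tag{22}$$

*A family of superjets.* For a $d\times n$ matrix $A$, put

$$\Gamma_A:=P-MA-A^*M^*+A^*SA.$$

Considering values of $B(1)$ near $A\eta$, we see that the right-hand side of (21) is at most $\frac12\langle\Gamma_A\eta,\eta\rangle-c$.

Take any nonzero sequence $(\theta_i,\eta_i)\to0$, and put $r_i^2=|\theta_i|+|\eta_i|^2$. After passing to a subsequence, $\eta_i/r_i$ converges. Lemma 3.2 with $h_i=\kappa r_i^2$, $\kappa>0$, gives

$$\limsup_{i\to\infty}r_i^{-2}\Big(V(t+\theta_i,x+\eta_i)-V(t,x)-\psi_0\theta_i-\langle\psi,\eta_i\rangle-\tfrac12\langle\Gamma_A\eta_i,\eta_i\rangle\Big)\le-\kappa c.$$

Letting $\kappa\to0$, we obtain

$$(\psi_0,\psi,\Gamma_A)\in D^+V(t,x)\qquad\text{for every }A. \tag{23}$$

*Proof of* (c) *and* (d). Let $\Pi=I-S^+S$ be the orthogonal projector onto $\ker S$. For $A=(S^++\lambda\Pi)M^*$ we have $\Gamma_A=\Gamma-2\lambda M\Pi M^*$. By (23) and (V2),

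$$\psi_0+G(t,x,v,\psi,\Gamma)\ge\lambda\,|\Pi M^*\sigma(t,x,v)|^2\qquad\text{for all }v\in U,\ \lambda\ge0. \tag{24}$$

Thus $\sigma(t,x,v)^*M\Pi=0$. Since $M^*\sigma=S$,

$$\Gamma\sigma=P\sigma-MS^+S=q+M\Pi,$$

and (c) follows. By (c), the left-hand side of (24) equals $c$ when $v=u(t)$. Hence $c\ge0$, and (22) gives $c=0$. Together with (24), this proves (d).

Theorem 3.1 is proved. Inclusion (23) with $A=S^+M^*$ proves the necessity part of Theorem 3.2 and its last assertion.

*Sufficiency in Theorem 3.2.* We follow the Fatou argument of [11, 12]. Fix $(t,x)$, and apply Lemma 3.1 at the initial time to a minimizing sequence of processes starting from $(t,x)$. By (11), their initial adjoint values are bounded. Passing to a subsequence, we find $\hat p$ with $|\hat p|\le C(1+|x|)^m$ such that, for all $s,y$,

$$V(s,y)-V(t,x)\le\langle\hat p,y-x\rangle+C(1+|x|+|y|)^m(|s-t|+|y-x|^2).$$

Consequently, for the given process,

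$$d_h(t):=h^{-1}\mathbb E^t\big[V(t+h,x(t+h))-V(t,x(t))\big]\le C(1+|x(t)|)^m. \tag{25}$$

For a.a. $(t,\omega)$, relation (19) and dominated convergence give

$$h^{-1}\mathbb E^t\Delta x\to f,\qquad h^{-1}\mathbb E^t[\Delta x\,\Delta x^*]\to\sigma\sigma^*.$$

Use the superjet from (14). Since $V$ has polynomial growth, for each $\varepsilon>0$ and small $h$ its remainder is at most

$$\varepsilon(h+|\Delta x|^2)+C_\varepsilon(|\Delta x|^4+|\Delta x|^{m+4}),$$

where $C_\varepsilon$ may depend on $(t,\omega)$. Hence $\limsup_{h\to0}d_h(t)\le\pi+G-F=-F$. By (25) and Fatou's lemma,

$$\mathbb E\Phi(x(T))-V(0,x_0)=\lim_{h\to0}\int_0^{T-h}\mathbb E\,d_h(t)\,dt\le-\mathbb E\int_0^TF\,dt.$$

Thus $\mathcal J(u)\le V(0,x_0)$, and the process is optimal. □

## 4 Sufficient Condition for a Global Minimum

### 4.1 Problems in Which the Control Acts in the Directions of the Noise. Main Results

Condition $\mathcal M$ cannot be sufficient in general, since for deterministic processes it reduces to the Pontryagin principle. In Sects. 4.1 and 4.2 we add the following assumption.

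**(N)** The state splits as $x=(x',x'')\in\mathbb R^k\times\mathbb R^{n-k}$, $1\le k\le n$, and (6) has the form

$$dx'=f'(t,x,u)\,dt+\sigma'(t,x,u)\,dW,\qquad dx''=f''(t,x)\,dt.$$

The matrix $a:=\sigma'\sigma'^*$ is positive definite for all $t\in[0,T]$, $x$ and $u$.

Primes now denote blocks. The case $k=1$ includes scalar equations of any order whose highest derivative is driven by a controlled force and a controlled nonvanishing noise. For $k<n$ the Bellman equation is degenerate.

Under (N), $G$ depends on $\Gamma$ only through its upper left $k\times k$ block $\Gamma'$. Also, (c) implies $q'=\Gamma'\sigma'$, where $q'$ consists of the first $k$ rows of $q$. Thus Condition $\mathcal M$ implies the following condition, which does not involve $P$.

**Condition $\mathcal M'$.** Relation (a) holds, and there is a symmetric $k\times k$ matrix process $\Gamma'$ such that $q'=\Gamma'\sigma'$ and (d) holds for a.a. $(t,\omega)$.

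**Definition 4.1** The process $\Gamma'$ is *regular* if $\Gamma'(t)=\widehat\Gamma(t,x(t),N(t))$ a.e., where $\widehat\Gamma$ is continuous on $]0,T[\,\times\mathbb R^n\times\mathbb R^l$ and $N$ is an Itô process in some $\mathbb R^l$. We require $N$ and its drift to be bounded on each set $\{(t,\omega):|x(t)|\le R\}$. No bound on the diffusion coefficient of $N$ is required.

**Theorem 4.1** *Assume* (N). *If an admissible process satisfies Condition $\mathcal M'$ with a regular $\Gamma'$, then it is optimal.*

**Theorem 4.2** *Assume* (N).

(a) *If $k=1$, then optimality, Condition $\mathcal M$ and Condition $\mathcal M'$ are equivalent.*

(b) *If $k$ is arbitrary and $V\in C^{1,2}(]0,T[\,\times\mathbb R^n)$, then a process is optimal iff it satisfies Condition $\mathcal M'$ with a regular $\Gamma'$.*

The assumption on $V$ in (b) holds for uniformly elliptic problems whose data are sufficiently smooth and bounded together with their derivatives [22, Sect. IV.4]. Part (a) requires no smoothness of $V$ and no regularity of the control.

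### 4.2 Proofs

We need a standard support estimate.

**Lemma 4.1** *Let $dX=b\,ds+\beta\,dB$, $X(0)=0$, in $\mathbb R^k$, where $B$ is a Brownian motion for a filtration $(\mathcal G_s)$. Suppose that $|b|,|\beta|\le L$ and $\beta\beta^*\ge L^{-1}I$. For $r,R>0$ there is $p=p(L,r,R)>0$ such that*

$$\mathbb P(|X(1)-\xi|<r\mid\mathcal G_0)\ge p$$

*for every $\mathcal G_0$-measurable $\xi$ with $|\xi|\le R$.*

*Proof* Put $w=r^2-|X(s)-s\xi|^2$. The drift of $w_+^3$ is at least $w_+(12L^{-1}(r^2-w)-Cw)$. This is at least $-C_1w_+^3$ for a large constant $C_1$. Hence $\mathbb E[w_+^3(1)\mid\mathcal G_0]\ge e^{-C_1}r^6$. Since $w_+^3\le r^6$, we can take $p=e^{-C_1}$. □

*Proof of Theorem 4.1* We show that the largest remaining cost at a given time and state satisfies the hypotheses of (V3).

(i) *The upper envelope.* Let $\Sigma$ be the closure of the set of $(t,\xi,y)$ such that $(\xi,y)$ lies in the support of the law of $(x(t),Y(t))$. A.s., $(t,x(t),Y(t))\in\Sigma$ for all $t$. By Itô's formula for $\Phi(x)$,

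$$|y-\Phi(\xi)|\le C(T-t)(1+|\xi|)^m\qquad\text{on }\Sigma.$$

With $\sup\emptyset=-\infty$, define

$$\overline V(t,\xi):=\max\big\{V(t,\xi),\ \sup\{y:(t,\xi,y)\in\Sigma\}\big\}.$$

This function is upper semicontinuous, has polynomial growth, and equals $\Phi$ at $t=T$.

Let $\varphi\in C^\infty$ satisfy $\varphi\ge\overline V$ on a closed ball $O\subset\,]0,T[\,\times\mathbb R^n$, with equality at its centre $(t_*,x_*)$. Put $\mathcal L^v\varphi=\varphi_t+G(t,x,v,\varphi_x,\varphi_{xx})$. It suffices to prove

$$\mathcal L^v\varphi(t_*,x_*)\ge0\qquad\text{for all }v\in U. \tag{26}$$

Indeed, (V3) then gives $Y(t)\le V(t,x(t))$ for $t>0$, and letting $t\to0$ proves optimality.

If $\overline V=V$ at $(t_*,x_*)$, then (26) follows from (V2). We may therefore assume that $(t_*,x_*,\varphi(t_*,x_*))\in\Sigma$.

(ii) *Equations for the difference.* Use the continuous version of $\Gamma'$. Along the process, set

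$$D=Y-\varphi,\qquad\zeta=\psi'-\varphi_{x'},\qquad\Lambda=\Gamma'-\varphi_{x'x'},\qquad\pi=\psi_0-\varphi_t+\langle\psi''-\varphi_{x''},f''\rangle.$$

While $(t,x(t))\in O$, these processes are bounded and $D\le0$. Condition (d) reads

$$\mathcal L^v\varphi+\pi+\langle\zeta,f'(t,x,v)\rangle+\tfrac12\langle\Lambda,a(t,x,v)\rangle\ge0, \tag{27}$$

with equality a.e. for $v=u(t)$. By continuity, the inequality holds a.s. for all $t\in\,]0,T[$ and all $v$.

From (a), the equality in (27), and $q'=\Gamma'\sigma'$, we get

$$dD=\big(\pi+\tfrac12\langle\Lambda,a\rangle\big)dt+\langle\zeta,dx'\rangle,\qquad d\zeta=\alpha\,dt+\Lambda\,dx' \tag{28}$$

for some process $\alpha$. The functions $H_x$ and $H_t$ involve $q$ only through $q'$. Hence $\alpha$ and the drifts of $\psi,\psi_0$ are bounded while $(t,x(t))\in O$. Adjoin $\psi_0$ and $\psi$ to $N$. Then $\pi$ and $\Lambda$ are continuous functions of $(t,x,N)$.

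(iii) *Choice of a time interval.* By the definition of $\Sigma$, there are times $t_j\to t_*$ and events $A_j\in\mathcal F_{t_j}$ of positive probability on which

$$|x(t_j)-x_*|+|D(t_j)|\le j^{-j-1}.$$

We work under $\mathbb P_j=\mathbb P(\cdot\mid A_j)$, and $o_P$ now refers to these measures. Let $\tau_j$ be the first exit time of $(t,x(t))$ from the interior of $O$ after $t_j$. Then $\mathbb P_j(\tau_j\le t_j+1/j)\to0$.

The expected quadratic variation of $N$ on $[t_j,\tau_j]$ is bounded independently of $j$, because $N$ and its drift are bounded there. Consider the $j$ intervals

$$[t_j+j^{-i-1},\ t_j+j^{-i}],\qquad i=1,\dots,j.$$

On at least one of them, the expected quadratic variation of $N$ stopped at $\tau_j$ is at most $C/j$. Denote this interval by $[s_j,s_j+h_j]$. By Doob's inequality, the oscillations of $N$, $\pi$ and $\Lambda$ on it are $o_P(1)$.

Up to $\tau_j$, the process $D$ is nonpositive and has bounded drift. Therefore

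$$\mathbb E_j|D(s_j\wedge\tau_j)|\le j^{-j-1}+C(s_j-t_j)=o(h_j),$$

and so

$$D(s_j+h_j)-D(s_j)\le o_P(h_j). \tag{29}$$

(iv) *Expansion.* Let $\zeta_j,\Lambda_j,\pi_j$ be the values at $s_j$, and put $X_j=h_j^{-1/2}(x'(s_j+h_j)-x'(s_j))$. By the second equation in (28), uniformly on the chosen interval,

$$\zeta(t)=\zeta_j+\Lambda_j(x'(t)-x'(s_j))+o_P(\sqrt{h_j}).$$

Substitute this into the first equation. Since $\Lambda_j$ is symmetric, Itô's formula for its quadratic form and (29) give

$$p_j(X_j)\le o_P(1),\qquad\text{where } p_j(\xi):=h_j^{-1/2}\langle\zeta_j,\xi\rangle+\tfrac12\langle\Lambda_j\xi,\xi\rangle+\pi_j. \tag{30}$$

(v) *Signs of the coefficients.* Fix $\varepsilon\in\,]0,1[$, and consider the $\mathcal F_{s_j}$-measurable event

$$E_j=\{\tau_j>s_j,\ \ \max(|\zeta_j|,\pi_j,\lambda_{\max}(\Lambda_j))\ge\varepsilon\}.$$

We claim that on $E_j$, for large $j$, we have $p_j\ge\varepsilon/2$ on a ball of radius $r$ with centre of norm at most $R$. Here $r,R>0$ do not depend on $j$ or $\omega$.

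If $|\zeta_j|\ge\varepsilon$, take a ball about $\zeta_j/|\zeta_j|$. Otherwise, the even part of $p_j$ is at least $\varepsilon$ at some points $\pm\xi_0$ of bounded norm: take $\xi_0=0$ or a suitable multiple of an eigenvector of $\Lambda_j$. Choose the sign so that $\langle\zeta_j,\xi_0\rangle\ge0$. The even part is at least $\varepsilon/2$ on a ball of fixed radius $2r$ about $\xi_0$. That ball contains a ball of radius $r$ on which the linear part is nonnegative. This proves the claim, and the centre can be chosen measurably.

Apply Lemma 4.1 to the rescaled increment of $x'$, continued after $\tau_j$ with zero drift and a constant nondegenerate diffusion. The continuation matters only on an event of vanishing probability. We obtain

$$\mathbb P_j(p_j(X_j)\ge\varepsilon/2)\ge p\,\mathbb P_j(E_j)-o(1),$$

with $p>0$ independent of $j$. By (30), $\mathbb P_j(E_j)\to0$.

Now evaluate (27) at $s_j$ on $\{\tau_j>s_j\}\setminus E_j$, and let $j\to\infty$. Since $x(s_j)\to x_*$ in probability, we get $\mathcal L^v\varphi(t_*,x_*)\ge-C\varepsilon$. As $\varepsilon$ is arbitrary, (26) follows. □

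*Proof of Theorem 4.2* (a) By Theorem 3.1, optimality implies $\mathcal M$, which implies $\mathcal M'$. Suppose that $\mathcal M'$ holds. Since $a$ is a positive scalar, (d) gives

$$\Gamma'(t)=-2\min_{v\in U}\frac{\psi_0(t)+F(t,x(t),v)+\langle\psi(t),f(t,x(t),v)\rangle}{a(t,x(t),v)}. \tag{31}$$

This is a continuous function of $(t,x,N)$ with $N=(\psi_0,\psi)$. By (11), $N$ is bounded where $|x|\le R$. The same is then true of $\Gamma'$, of $q'=\Gamma'\sigma'$, and of the drift of $N$. Hence $\Gamma'$ is regular, and Theorem 4.1 gives optimality.

(b) Only the regularity of $\Gamma'$ for an optimal process remains to be shown. By Theorem 3.2, $\psi_0=V_t$, $\psi=V_x$ and $\Gamma\ge V_{xx}$ along the process. Conditions (d) and (V2) give $\langle\Gamma'-V_{x'x'},a\rangle\le0$. Since $a$ is positive definite, $\Gamma'(t)=V_{x'x'}(t,x(t))$, which is regular. □

### 4.3 Equivalent Formulation and Comparison with Known Conditions

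We return to the general problem. Let $\Delta H$, $\Delta G$ and $\Delta\sigma$ denote the increments produced by replacing $u(t)$ with $v\in U$. By (c), $\langle\Gamma\sigma,\Delta\sigma\rangle=\langle q,\Delta\sigma\rangle$. Hence

$$\Delta G=\Delta H+\tfrac12\langle\Gamma\Delta\sigma,\Delta\sigma\rangle.$$

Given (b) and (c), the minimum condition in (d) is therefore equivalent to

$$\Delta H+\tfrac12\langle P\Delta\sigma,\Delta\sigma\rangle\ \ge\ \tfrac12\langle S^+M^*\Delta\sigma,\,M^*\Delta\sigma\rangle\qquad\text{for all }v\in U. \tag{32}$$

Peng's principle asserts that the left-hand side is nonnegative. Since the right-hand side is nonnegative, Theorem 3.1 implies that principle under our assumptions. The example of Sect. 2 shows that the converse fails.

In our notation and by (13), the one-sided superjet constructed in [13, 14] is

$$\big(\psi_0+\tfrac12\operatorname{tr}S,\ \psi,\ P\big).$$

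For this triple the left-hand side of (14) equals $\operatorname{tr}S$, whose nonnegativity is proved in [14]. Half of this defect comes from the time derivative and half from the Hessian. The triple $(\psi_0,\psi,\Gamma)$ removes both.

For a deterministic process with $\sigma\equiv0$, we have $q=0$ and $G=H$. Then (9) and (13) become the relations $\dot\psi_0=-H_t$ and $H+\psi_0=0$ used in [1].

## 5 Conclusions and Perspectives

For controlled diffusions with nonrandom smooth data, a compact control set and a Brownian filtration, the minimum principle has the same form as in the deterministic theory. The control minimizes the Hamiltonian of dynamic programming, the minimum is continuous across breaks, and the adjoint variables give a superjet that satisfies the Bellman equation. Under (N) with $k=1$, these conditions, together with relations (a)–(c), characterize global optimality.

The following questions remain open.

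1. Can the regularity of $\Gamma'$ be dropped from Theorem 4.1 when $k\ge2$? The corner condition determines $\Gamma'$ through (31) only for $k=1$.

2. What is the corresponding principle for path-dependent data, or for filtrations in which the adjoint equations contain additional orthogonal martingales?

3. When (N) fails, conditions of higher order are needed. Which quadratic form describes the displacement of a surface on which the diffusion coefficient jumps? Corollary 3.1 supplies the first-order condition on which such an extension of [1] would rest.
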